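# Exponential Convergence with a Known Optimal Value

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines what knowing the optimal *value* is worth in black-box optimization with exponential convergence. We use the two-sided bound under which Kawaguchi, Kaelbling and Lozano-Pérez analyzed IMGPO. Let $D$ be the dimension and $\kappa$ the condition number of that bound. An algorithm that knows the entire bound needs order $\kappa^D$ evaluations per digit of accuracy. We show that an algorithm that knows the optimal value, and *nothing* about the bound, needs only order $\kappa^D/\ln\kappa$. In both cases we find the exact leading constant as $\kappa\to\infty$, for every dimension, norm and growth exponent. The gain comes from guessing fine digits of the optimizer before finding the coarse ones.

## 1 Introduction

We study the maximization of a deterministic black-box function $f$ on $\Omega=[0,1]^D$. The function may be multimodal or discontinuous. After $N$ evaluations, an algorithm has *regret* $r_N=f^*-f(x^+)$, where $f^*$ is the maximum and $x^+$ is the best point evaluated.

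Fast convergence requires control of $f$ around its optimizer. Lipschitz methods [1] and DOO [2] take such a bound as input. DIRECT [3] and SOO [2] work without it. Kawaguchi et al. [4] combined the second approach with a Gaussian process in the IMGPO algorithm. They assume that $f^*-f(x)$ lies between $\theta\ell(x,x^*)$ and $\ell(x,x^*)$ for an unknown semi-metric $\ell$. Their Remark 3 asks how useful it would be to know $\ell$, and argues that relying on it may be a mistake.

The same assumption contains another unknown, the number $f^*$. In applications this is often the one that *is* available. It is zero when solving a consistent system of equations, and when fitting a realizable model to exact data. Bayesian optimization methods that use $f^*$ do better in experiments [5, 6]. We are not aware of work asking whether $f^*$ can improve the best possible exponential rate.

In this paper, we show that it can, by an unbounded factor in the exponent, and we compute that factor. For ill-conditioned problems, the single number $f^*$ is worth more than complete knowledge of $\ell$ and $\theta$.

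## 2 Optimization under a Two-Sided Bound

Fix a norm $\|\cdot\|$ on $\mathbb R^D$ with closed unit ball $B$. Distances and diameters refer to this norm. We write $|\cdot|$ for volume and $\omega$ for the diameter of $\Omega$. All cubes are closed and axis-parallel.

**Assumption 1.** (Two-sided bound) For constants $L,\alpha>0$ and $\theta\in(0,1)$, there is $x^*\in\Omega$ such that
$$\theta L\|x-x^*\|^\alpha\le f^*-f(x)\le L\|x-x^*\|^\alpha\qquad\text{for all }x\in\Omega .$$

These are Assumptions 1 and 2 of [4] with $\ell(x,y)=L\|x-y\|^\alpha$. That paper asks only that $\ell$ be at most a power of a $p$-norm, but its volume computation treats $\ell$-balls as norm balls. Without some such link, $\ell(\cdot,x^*)$ could be the gap itself and the left inequality would say nothing.

Define the *condition number* $\kappa=\theta^{-1/\alpha}$ and $g(x)=\big((f^*-f(x))/(\theta L)\big)^{1/\alpha}$. Assumption 1 becomes
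$$\|x-x^*\|\le g(x)\le\kappa\|x-x^*\|. \tag{1}$$

For fixed $D$, the number $C$ of near-optimal cells at each depth of the usual partition is $O(\kappa^D)$. Up to constant factors, the known guarantees on $\alpha^{-1}\ln(1/r_N)$ are as follows.

- DOO knows the bound and achieves $N/C$ [2].
- IMGPO has the bound $N/(C\bar\rho_t)$, where the exploration loss $\bar\rho_t\ge1$ may grow with $N$, and skipped evaluations are counted in $N$ [4].
- SequOOL achieves $N/(C\ln N)$ without knowing the bound [7]. Fiegel et al. [8] observed that changing its schedule replaces $\ln N$ by a factor depending only on $C$.

The rate of DOO is the benchmark in this literature, and it has been regarded as optimal [7].

## 3 Vernier Search

### 3.1 Overview

Suppose that $g(x^+)=t$. By (1), the optimizer is within distance $t$ of $x^+$. Covering that region at radius $t/(2\kappa)$ must produce a point with $g\le t/2$. This takes order $\kappa^D$ evaluations, and DOO pays that price at every scale.

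Now color the domain with a fine periodic pattern of $n$ colors, and cover only the part of the region that has one color. Such a *pass* is $n$ times cheaper. It either halves $g(x^+)$ or proves that $x^*$ has another color. An algorithm that can compute $g$ sees which of the two has happened.

An excluded color stays excluded as the region shrinks. One pattern remains usable for about $\log_2\kappa$ halvings, until the region is as small as its period. All these halvings together therefore take at most $n+\log_2\kappa$ passes. For $n\gg\ln\kappa$, this is the price of a *single* halving in DOO.

### 3.2 Description of Algorithm

To *sweep* a cube at radius $r$ is to evaluate a smallest set of its points such that every point of the cube is within distance $r$ of the set.

The algorithm runs in phases. Each phase receives a cube containing $x^*$ and returns a smaller one. It cuts the cube into $m^D$ equal *blocks*, and each block into $q^D$ equal *cells*. The *color* of a cell is its position in its block, numbered from $1$ to $q^D$. Starting with color 1, the phase repeats these steps:

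(i) In each remaining block, sweep the cell of the current color.

(ii) If a value is good enough to exclude the most distant blocks, delete them and keep the color.

(iii) Otherwise, move to the next color.

For example, take $D=1$, $m=10^4$ and $q=10^2$. The block of $x^*$ is given by its first four decimal digits, and its color by the next two. The phase guesses the fifth and sixth digits in order to learn the leading ones.

### 3.3 Technical Detail of Algorithm

The optimal constant requires a sweeping radius that varies between blocks.

> **Algorithm 1** Vernier Search (one phase)
>
> **Input:** a cube $Q_0\subseteq\Omega$ containing $x^*$; access to $g$; $\kappa$; $\delta\in(0,1)$; integers $m,q$
>
> 1. Form the blocks and cells, and let $w$ be the diameter of a block.
> 2. $K\leftarrow Q_0$, $i\leftarrow1$.
> 3. **while** $\operatorname{diam}K>8w/\delta$:
> 4. &emsp;For each block $P$ of $K$, set $t_P=(1-\delta)\max_{x\in P,\,y\in K}\|x-y\|$ and sweep its cell of color $i$ at radius $t_P/\kappa$.
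> 5. &emsp;**if** a point $x$ of the sweep in some block $P$ has $g(x)\le t_P$, choose one such point and delete from $K$ all blocks disjoint from $x+t_PB$.
> 6. &emsp;**else** $i\leftarrow i+1$.
> 7. Return a smallest subcube of $Q_0$ containing $K$, and evaluate its center.

A pass ending in line 5 is a *hit*. The maximum in line 4 is attained at vertices of blocks, so there is no acquisition function to optimize.

### 3.4 Relationship to Previous Algorithms

The closest algorithm is DOO [2], which refines every near-optimal cell at every depth. Vernier Search leaves almost all of them untouched at most depths. Trying each offset of a periodic pattern resembles the shifting strategy of Hochbaum and Maass [9].

Known optimal values have a long history in other settings. They appear in Polyak's step size [10] and in bounded-regret bandit algorithms [11]. In convex optimization they allow restarts without knowledge of growth constants [12]. Our Theorem 3 uses the same principle, namely that progress can be checked.

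Our lower bound without $f^*$ hides a peak between the evaluated points, as is standard in Lipschitz optimization [13, 14]. Linear convergence for functions lying between two parabolas is studied in [15]. Finally, (1) makes $g$ an approximate distance oracle. Moran and Nesterova [16] study the limiting reconstruction error of such oracles.

## 4 Analysis

This section states the results. All proofs are in the supplementary material. Algorithms are deterministic unless we say otherwise.

**Definition 1.** (Cost) Fix the norm, $L$, $\alpha$ and $\theta$. The *cost* of an algorithm is the infimum of all $c>0$ such that $r_N=O(e^{-\alpha N/c})$ uniformly over the functions satisfying Assumption 1. Let $c_{\rm bnd}(\kappa)$ be the infimum of the costs of algorithms that know these four parameters. Let $c_{\rm val}(\kappa)$ be the infimum when $f^*$ is also given.

The cost is the number of evaluations needed to gain a factor $e$ in distance. It corresponds to the base $\lambda=e^{-\alpha/c}$ in the notation of [4]. By (1), $c_{\rm val}$ depends only on $\kappa$ and the norm.

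Let $\vartheta\ge1$ be the least density of a covering of $\mathbb R^D$ by translates of $B$ [17]. Define
$$J_D=\frac1{|B|}\int_B\frac{dx}{(1+\|x\|)^D}=D\sum_{k\ge D}\frac{2^{-k}}k\ \in\ (2^{-D},2^{1-D}).$$
In Theorems 1 and 2, $\kappa\to\infty$ while $D$, $\alpha$ and the norm are fixed.

**Theorem 1.** With the bound and the value,
$$c_{\rm val}(\kappa)=(1+o(1))\,\vartheta J_D\,\frac{\kappa^D}{\ln\kappa}.$$
Vernier Search attains this cost.

**Theorem 2.** Let $a=2^{\max(1,1/\alpha)}$. With the bound alone,
$$c_{\rm bnd}(\kappa)=(1+o(1))\,\vartheta D\,(\kappa/a)^D .$$

Both lower bounds hold even if $f$ is continuous and $N$ is known in advance. They place no limit on computation, so they cover GP-based methods. For $\alpha\ge1$, the value multiplies the optimal exponent by a factor asymptotically between $\frac12D\ln\kappa$ and $D\ln\kappa$.

Once the value is known, the bound is no longer needed.

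**Theorem 3.** There is one algorithm, given only $D$ and $f^*$, with the following property. For every norm and all $L,\alpha,\theta$, its cost is at most $\inf_{\kappa'>\kappa}c_{\rm val}(\kappa')$. In particular, it attains the leading constant of Theorem 1 for all norms simultaneously.

For the maximum norm, the separation already holds when $\kappa$ is polynomial in $D$.

**Corollary 1.** There is an absolute constant $C_0$ such that, for the maximum norm, $\alpha\ge1$, every $D$ and every $\kappa\ge C_0D^3$,
$$c_{\rm val}(\kappa)\le C_0\frac{(\kappa/2)^D}{\ln\kappa},\qquad c_{\rm bnd}(\kappa)\ge\frac D2(\kappa/2)^D .$$

**Remark 1.** (The effect of knowing neither) Without $f^*$, adaptation is not free. Fix the norm, $\alpha$ and the product $\theta L$. If an algorithm knows neither $f^*$ nor $\kappa$, as with IMGPO, then its cost $c(\kappa)$ is not $O(\kappa^D\ln\kappa)$. In that setting, the value saves more than a factor $\ln^2\kappa$ along a sequence of $\kappa$.

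**Remark 2.** (The effect of randomization) Randomness cannot replace the value. Suppose a randomized algorithm without $f^*$ meets its regret bound with probability at least $1-\eta$ on each function. For $\kappa>2a$, its cost is at least $(1-\eta)D(\kappa/a-2)^D$.

**Remark 3.** (The effect of the two-sided bound) The gain depends on the assumption of [4]. Under the weaker assumption of [2], near-optimality dimension zero with constant $C$, the optimal cost remains of order $C$ even when $f^*$ is known.

## 5 Examples

The table gives the leading terms for $\alpha\ge1$. It uses $\vartheta=1$ for cubes and $\vartheta=2\pi/\sqrt{27}$ for the disk [17]. The entries are computed from Theorems 1 and 2. We report no experiments.

| $D$ | Norm | Bound known | Value known | Ratio |
|---|---|---|---|---|
| 1 | any | $0.500\,\kappa$ | $0.693\,\kappa/\ln\kappa$ | $0.72\ln\kappa$ |
| 2 | maximum | $0.500\,\kappa^2$ | $0.386\,\kappa^2/\ln\kappa$ | $1.29\ln\kappa$ |
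| 2 | Euclidean | $0.605\,\kappa^2$ | $0.467\,\kappa^2/\ln\kappa$ | $1.29\ln\kappa$ |
| 3 | maximum | $0.375\,\kappa^3$ | $0.204\,\kappa^3/\ln\kappa$ | $1.83\ln\kappa$ |
| 6 | maximum | $0.0938\,\kappa^6$ | $0.0276\,\kappa^6/\ln\kappa$ | $3.39\ln\kappa$ |

## 6 Conclusion

We have found the asymptotically optimal exponent of convergence under the two-sided bound of [4], with and without the optimal value. Without it, an algorithm must rule out a hidden peak at every scale. With it, one full search serves about $\ln\kappa$ scales, and the bound itself becomes unnecessary.

The constants are asymptotic in $\kappa$, and our error terms decay slowly. The algorithm of Theorem 3 relies on an enumeration and is not meant for practice. The exact costs for small $\kappa$, and the exact constants for randomized algorithms, remain open.

---

# Supplementary Material

We begin with three geometric lemmas.

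**Lemma 1.** (Sweeping) There is a nondecreasing function $\vartheta(r)$, tending to $\vartheta$ as $r\to0$, such that a sweep of a cube $Q$ of side $s$ at radius $r$ takes at most $\vartheta(r/s)|Q|/(r^D|B|)$ evaluations. For the maximum norm, $\vartheta(r)\le(1+2r)^D$.

*Proof.* Let $M(r)$ be the least number of balls of radius $r$ that cover the unit cube. Subdividing the cube gives $M(r/n)\le n^DM(r)$ for every integer $n\ge1$. Since $M$ is monotone, $M(r)r^D|B|$ converges to its infimum as $r\to0$. This limit is the covering density $\vartheta$.

Let $M'(r)$ be the same number with centers required to lie in the cube. Balls centered outside cover only points within $r$ of the boundary, and $O(r^{1-D})$ balls centered inside cover those points. Hence $M'(r)r^D|B|\to\vartheta$ as well. Take $\vartheta(r)=\sup_{r'\le r}M'(r')\,r'^D|B|$. For the maximum norm, use $M'(r)\le\lceil1/(2r)\rceil^D$. ∎

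**Lemma 2.** (Covering at a varying radius) Let $U$ be bounded and open, and let $\rho$ be continuous and positive on its closure. Suppose every $y\in U$ is within $s\rho(y)$ of a finite set $X$. Then, as $s\to0$,
$$\#(X\cap U)\ge\frac{\vartheta-o(1)}{s^D|B|}\int_U\rho^{-D}.$$

*Proof.* Choose finitely many disjoint cubes $Q_j\subset U$ such that $\sum_j|Q_j|(\max_{Q_j}\rho)^{-D}$ is as close to the integral as desired. For small $s$, their neighborhoods of radius $s\max\rho$ are disjoint and lie in $U$. The points of $X$ in the $j$th neighborhood cover $Q_j$ at radius $s\max_{Q_j}\rho$. Apply $M(r)r^D|B|\to\vartheta$ to each cube and add. ∎

We use the Brunn–Minkowski inequality [18]: for nonempty compact $S,S'\subset\mathbb R^D$, we have $|S+S'|^{1/D}\ge|S|^{1/D}+|S'|^{1/D}$. Taking $S'=-S$ gives
$$|S|\le|B|\,(\operatorname{diam}S/2)^D. \tag{2}$$
We also use, for positive measurable $\rho$ on a set $S$,
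$$\int_S\rho^{-D}=\int_0^\infty Dt^{-D-1}\,|\{x\in S:\rho(x)\le t\}|\,dt. \tag{3}$$

**Lemma 3.** (Balls are the hardest regions) Let $K$ be compact with $|K|>0$, and let $R_K(x)=\max_{y\in K}\|x-y\|$. Then $\int_KR_K^{-D}\le J_D|B|$.

*Proof.* The integral is invariant under scaling, so assume $|K|=|B|$. Let $K_t=\{x\in K:R_K(x)\le t\}$. If $K_t$ is nonempty, then $K_t-K\subseteq tB$, and so $|K_t|^{1/D}\le(t-1)|B|^{1/D}$. Therefore
$$|K_t|\le|B|\min\{1,(t-1)_+\}^D.$$
Equality holds for $K=B$, where $R_B(x)=1+\|x\|$. Now apply (3). ∎

The series for $J_D$ follows from polar coordinates and the substitution $u=s/(1+s)$:
$$J_D=D\int_0^1\frac{s^{D-1}}{(1+s)^D}\,ds=D\int_0^{1/2}\frac{u^{D-1}}{1-u}\,du .$$

Restricting $f$ to a cube containing $x^*$ and rescaling preserves Assumption 1. It therefore suffices to analyze a phase on the unit cube. If a phase uses at most $T$ evaluations and divides the side by at least $\Lambda>1$, repeating it gives cost at most $T/\ln\Lambda$.

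## A. With the Bound and the Value

**Lemma 4.** Algorithm 1 ends with $x^*\in K$. It makes $H\le(1+16/\delta)^D\lceil\log_2m\rceil$ hits, and its number of evaluations is at most
$$1+\Big(1+\frac H{q^D}\Big)\,\vartheta\Big(\frac{\omega mq}\kappa\Big)\,J_D\Big(\frac\kappa{1-\delta}\Big)^D. \tag{4}$$
For the maximum norm, $H\le(8D/\delta)\lceil\log_2m\rceil$.

*Proof.* Fix a cell containing $x^*$, with block $P^*$ and color $i^*$. At a hit, $\|x-x^*\|\le g(x)\le t_P$, so $P^*$ is never deleted. A pass of color $i^*$ evaluates a point within $t_{P^*}/\kappa$ of $x^*$, so it is a hit by (1). Thus $i$ never exceeds $i^*$, and there are at most $q^D+H$ passes.

Cells have side $1/(mq)$. Also $(1-\delta)R_K(x)\le t_P\le\omega$ for $x\in P$. By Lemma 1, one pass takes at most
$$\vartheta\Big(\frac{\omega mq}\kappa\Big)\sum_P\frac{|P|}{q^D|B|}\Big(\frac\kappa{t_P}\Big)^D\le\vartheta\Big(\frac{\omega mq}\kappa\Big)\frac{\kappa^D}{q^D(1-\delta)^D|B|}\int_KR_K^{-D}$$
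evaluations. Lemma 3 now gives (4).

It remains to count hits. Consider a hit at $x\in P$. Let $R=t_P/(1-\delta)$, and let $y\in K$ attain the maximum in line 4. Then $R\ge\frac12\operatorname{diam}K$ and $\|y-x\|\ge R-w$. The new region lies in the ball $x+(t_P+w)B$. By line 3, the distance from $y$ to this ball is at least
$$\delta R-2w>\tfrac\delta4\operatorname{diam}K. \tag{5}$$

Consider the hits made while $\operatorname{diam}K\in(u/2,u]$. Their points $y$ lie in one ball of radius $u$, and by (5) they are more than $\delta u/8$ apart. Comparing volumes shows that there are at most $(1+16/\delta)^D$ of them. During the loop the diameter lies in $(\omega/m,\omega]$, which is covered by $\lceil\log_2m\rceil$ such ranges.

For the maximum norm, the ball in (5) is a cube. Each of these hits then shortens some side of the bounding box of $K$ by more than $\delta u/8$. The sides sum to at most $Du$, so each range has at most $8D/\delta$ hits. ∎

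*Proof of Theorem 1, upper bound.* Fix $\delta$ and take
$$q=\lceil\ln^2\kappa\rceil,\qquad m=\lfloor\kappa/q^2\rfloor. \tag{6}$$
Then $\omega mq/\kappa\to0$ and $H=O(\ln\kappa)=o(q^D)$. The final diameter is at most $8\omega/(\delta m)$. By equivalence of norms, $\ln\Lambda\ge\ln m-O(1)=(1-o(1))\ln\kappa$. By (4), the cost is at most $(1+o(1))(1-\delta)^{-D}\vartheta J_D\kappa^D/\ln\kappa$. Let $\delta\to0$. ∎

*Proof of Theorem 1, lower bound.* Set $f^*=0$, so that an evaluation is equivalent to a value of $g$. Call $y$ *consistent* if every answer so far satisfies (1) with $x^*=y$.

An adversary maintains a ball $z+rB\subseteq\Omega$ of consistent points, initially of radius $r_0$. During a phase it answers each new query $x$ with
$$g(x)=r+\|x-z\|.$$
Repeated queries receive their earlier answers.

Fix $\delta\in(0,1)$ and rescale so that $z=0$ and $r=1$. Put
$$U=\{\|y\|<1-\delta\},\qquad\rho(y)=(1+\delta)(1+\|y\|),\qquad T=\Big\lfloor(1-\delta)\frac{\vartheta\kappa^D}{|B|}\int_U\rho^{-D}\Big\rfloor .$$
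A phase lasts $T$ queries. For large $\kappa$, Lemma 2 gives $y\in U$ with $\|x-y\|>\rho(y)/\kappa$ for every query $x$ of the phase.

Let $\gamma=\delta/(4\kappa)$ and take any $y'\in y+\gamma B\subseteq B$. For each new query $x$ of the phase, $\|x-y'\|\le1+\|x\|=g(x)$. Once $(1-1/\kappa)(1+\delta)\ge1+\delta/4$, we also have
$$\kappa\|x-y'\|\ge\|x-y\|+\Big(1-\frac1\kappa\Big)\rho(y)-\frac\delta4\ge\|x-y\|+1+\|y\|\ge g(x).$$
So all of $y+\gamma B$ is consistent, and it becomes the next ball. The same argument applies to an incomplete last phase.

All of the first $N$ answers are at least $r_0\gamma^{N/T}$. Choose $x^*$ in the last ball. It was not queried, since every answer is positive. The finitely many ratios $g(x)/\|x-x^*\|$ lie in $[1,\kappa]$, and they extend to a continuous function $\phi:\Omega\to[1,\kappa]$.

The function $f(x)=-\theta L(\phi(x)\|x-x^*\|)^\alpha$ satisfies Assumption 1 and reproduces the run. Its regret is at least $\theta L(r_0\gamma^{N/T})^\alpha$. Thus $c_{\rm val}\ge T/\ln(4\kappa/\delta)$. Let $\kappa\to\infty$ and then $\delta\to0$. ∎

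## B. With the Bound Alone

In this section we scale $f$ so that $\theta L=1$.

*Proof of Theorem 2, lower bound.* Move the origin to the center of $\Omega$, and choose $r_0$ with $r_0B\subseteq\Omega$. Let $h=a^\alpha/2=\max(1,2^{\alpha-1})$, so that $\|x-y\|^\alpha\le h(\|x\|^\alpha+\|y\|^\alpha)$. For $y\in\Omega\setminus\{0\}$, define
$$f_0(x)=-h\|x\|^\alpha,\qquad f_y(x)=\max\{f_0(x),\ h\|y\|^\alpha-\kappa^\alpha\|x-y\|^\alpha\}.$$
The function $f_y$ is continuous and has maximum $h\|y\|^\alpha$ at $y$. Its gap is
$$\min\{h(\|x\|^\alpha+\|y\|^\alpha),\ \kappa^\alpha\|x-y\|^\alpha\},$$
so it satisfies Assumption 1.

Suppose an algorithm guarantees $r_N\le\varepsilon^\alpha$, and let $X$ be its set of queries on $f_0$. Let $\|y\|>\varepsilon$. If $f_y=f_0$ on $X$, the run on $f_y$ is the same and has regret at least $\|y\|^\alpha>\varepsilon^\alpha$. Hence some $x\in X$ has $f_y(x)>f_0(x)$. This implies $\kappa\|x-y\|\le a\max(\|x\|,\|y\|)$, and therefore, for $\kappa>a$,
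$$\|x-y\|\le\frac a{\kappa-a}\min(\|x\|,\|y\|). \tag{7}$$

Apply Lemma 2 with $\rho(y)=\|y\|$ to the shells
$$U_i=\{r_0e^{-i}<\|y\|<r_0e^{1-i}\},\qquad1\le i\le\ln(r_0/\varepsilon).$$
Since $\int_{U_i}\|y\|^{-D}dy=D|B|$, we get
$$\#(X\cap U_i)\ge(1-o(1))\,\vartheta D(\kappa/a)^D. \tag{8}$$
The shells are scaled copies of each other, so the error term does not depend on $i$. They are disjoint, and summing (8) proves the bound. ∎

*Proof of Theorem 2, upper bound.* Fix $\delta\in(0,1)$. Use the blocks and cells given by (6), with block diameter $w=\omega/m$. Implied constants may depend on $D$, $\alpha$, $\delta$ and the norm.

First evaluate one point in each block. Let $v(P)$ be the best value found so far in block $P$, and set
$$F(P)=\max_{P'}\big[v(P')+\operatorname{dist}(P,P')^\alpha\big].$$
Both quantities are nondecreasing in time. If $x^*\in P$, then $F(P)\le f^*$. For any two blocks,
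$$[F(P)-v(P)]+[F(P')-v(P')]\ge2\operatorname{dist}(P,P')^\alpha. \tag{9}$$

Make one pass for each color. At the start of a pass, let $\rho(P)$ be $(F(P)-v(P))^{1/\alpha}$ clipped to $[w,\omega]$. In each block $P$, sweep the cell $Q$ of the current color at radius $t_Q/\kappa$, where $t_Q^\alpha=(1-\delta)\rho(P)^\alpha$. Let $v(Q)$ be the best value in this sweep. If $x^*\in Q$, then $v(Q)+t_Q^\alpha\ge f^*$.

*Cost of the passes.* Fix a pass and view $\rho$ as a function on the cube. Let $\rho_0\ge w$ be its minimum, and let $K_t$ be the union of the blocks with $\rho\le t$. For $\rho_0\le t<\omega$, these blocks satisfy $F-v\le\rho^\alpha$. So (9) has two consequences:

- $\operatorname{diam}K_t\le t+2w$;
- $K_t$ lies in a ball of radius $((t^\alpha+\rho_0^\alpha)/2)^{1/\alpha}+2w$, centered in a block where $\rho=\rho_0$.

Use the first together with (2) if $\alpha\ge1$, and the second if $\alpha<1$. In both cases,
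$$|K_t|\le|B|\,(t/a)^D\Big(1+O\big((\rho_0/t)^{\min(1,\alpha)}\big)\Big).$$
For $t\ge\omega$ we have $|K_t|=1$. Now (3) gives $\int\rho^{-D}\le|B|Da^{-D}\ln m+O(1)$. By Lemma 1, the $q^D$ passes and the initial evaluations number at most
$$(1+o(1))(1-\delta)^{-D/\alpha}\,\vartheta D(\kappa/a)^D\ln m+O(\kappa^D). \tag{10}$$

*Few cells survive.* From now on, $F$ denotes its final value. Keep a cell $Q$ of block $P$ if $v(Q)+t_Q^\alpha\ge F(P)$. Every cell containing $x^*$ is kept.

Call $P$ *exceptional* if $F(P)-v(P)<w^\alpha$ at the end. By (9), exceptional blocks are within $w$ of each other, so there are $O(1)$ of them.

For any other block, let $e_i$ be $F(P)$ minus the value of $v(P)$ after pass $i$. This sequence is nonincreasing and at least $w^\alpha$. Hence the value $\rho(P)$ used in pass $i$ satisfies $\rho(P)^\alpha\le\min(e_{i-1},\omega^\alpha)$. If the cell $Q$ of color $i$ is kept, then
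$$e_i\le F(P)-v(Q)\le t_Q^\alpha\le(1-\delta)\min(e_{i-1},\omega^\alpha).$$
Such a block therefore has at most $(\alpha/\delta)\ln m$ kept cells.

*Searching the kept cells.* Take $t=\omega/2,\omega/4,\dots$, and stop after the first $t\le w$. At step $t$ we know a ball of radius $2t$ containing $x^*$. In the blocks meeting this ball, sweep every kept cell at radius $t/\kappa$. The best point found has $g\le t$, so it lies within $t$ of $x^*$. This gives the next ball.

The volume swept at step $t$ is $O(t^Dq^{-D}\ln m+w^D)$. By Lemma 1, all steps together take
$$O\big(\kappa^Dq^{-D}\ln^2m+\kappa^D\big)=O(\kappa^D)$$
evaluations. So (10) bounds the whole phase, and $\ln\Lambda\ge\ln m-O(1)$. Divide, let $\kappa\to\infty$, and then let $\delta\to0$. ∎

*Proof of Remark 1.* The set $X$ in the lower bound is now the same for every $\kappa$. Suppose that $c(2^j)<Aj2^{jD}$ for some $A$ and all $j\ge j_0$, where $j_0$ is large. By (8), there is $c_0>0$ such that, for each such $j$, the first $N/(Aj2^{jD})-O_j(1)$ shells each contain at least $c_02^{jD}$ queries.

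The largest of several distinct numbers $2^{jD}$ is at least half their sum. So for every fixed $j_1$,
$$N\ge\frac{c_0}2\sum_{j=j_0}^{j_1}\frac N{Aj}-O_{j_1}(1).$$
Letting $N\to\infty$ and then $j_1\to\infty$ gives a contradiction. ∎

*Proof of Remark 2.* Use the same random bits on $f_0$ and $f_y$. Each $y$ with $\varepsilon<\|y\|<r_0$ then satisfies (7) for some $x\in X$ with probability at least $1-\eta$. Under the measure $\|y\|^{-D}dy$, these $y$ have total mass $D|B|\ln(r_0/\varepsilon)$.

Put $s=a/(\kappa-a)$. For a fixed $x$, (7) forces $\|y-x\|\le s\|x\|$ and $\|y\|\ge(1-s)\|x\|$. So one query accounts for mass at most $|B|(s/(1-s))^D=|B|(\kappa/a-2)^{-D}$. Taking expectations gives
$$N\ge(1-\eta)D(\kappa/a-2)^D\ln(r_0/\varepsilon).\qquad∎$$

*Proof of Corollary 1.* The second inequality is Remark 2 with $\eta=0$ and $a=2$, since $(1-4/\kappa)^D\ge\frac12$ for $\kappa\ge8D$.

For the first, apply Lemma 4 with $\delta=1/(2D)$, $q=\lceil\ln^2\kappa\rceil\ge4$ and $m=\lfloor\kappa/(Dq)\rfloor$. Here $\omega=1$, and
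$$\vartheta(mq/\kappa)\le e^2,\qquad(1-\delta)^{-D}\le2,\qquad J_D\le2^{1-D}.$$
Also $H\le16D^2\lceil\log_2\kappa\rceil$ and $q^D\ge qD^2$, so $H/q^D$ is bounded by an absolute constant. Thus (4) is at most an absolute constant times $(\kappa/2)^D$. Finally, if $C_0$ is large, then $\Lambda\ge\delta m/8\ge\kappa/(32D^2q)\ge\kappa^{1/4}$. ∎

## C. With the Value Alone

*Proof of Theorem 3.* The algorithm observes the gap $\Delta=f^*-f$.

*Routines.* A *routine* is a tuple $(\|\cdot\|',\kappa'',T,\sigma)$ with the following properties.

- The unit ball of the norm $\|\cdot\|'$ is a polytope with rational vertices. The numbers $\kappa''>1$ and $\sigma>0$ are rational, and $T$ is a positive integer.
- Some algorithm with $T$ evaluations finds a value at most $\sigma$ for every $g$ on $\Omega$ that satisfies (1) for $\|\cdot\|'$ and $\kappa''$. We fix one such algorithm.
- With $\beta=2\max_{\|x\|'\le1}\|x\|_\infty$, the *speed* $T^{-1}\ln(1/(\beta\sigma))$ is positive.

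There are countably many routines, and we fix an enumeration.

A *trial* uses a routine and a proxy $\hat g=A\Delta^{1/\hat\alpha}$. Let $u=\hat g(x^+)$. The trial fails if $\beta u>1$. Otherwise, take the cube of side $\beta u$ centered at $x^+$, and shift each coordinate as little as possible to bring the cube inside $\Omega$. Rescale this cube to $\Omega$, and run the routine on $\hat g/(\beta u)$. The trial succeeds if it finds a point with $\hat g\le\beta\sigma u$, and fails otherwise. The algorithm can see which has occurred.

*The algorithm.* Epoch $k=0,1,\dots$ ends as soon as $\Delta(x^+)\le e^{-(k+1)^2}$, even during a trial. Epoch 0 evaluates a fixed dense sequence in $\Omega$. Epoch $k\ge1$ proceeds as follows.

1. Evaluate a point $p\in\Omega$ obtained by changing the first coordinate of $x^+$ by $\pm e^{-k^{3/2}}$. Set $\hat\alpha=k^{-3/2}\ln(1/\Delta(p))$.
2. Take the longest initial segment of routines whose values of $T$ sum to at most $k^{1/12}$. Pair each routine with every $A=\exp(jk^{-1/6})$, where $j$ is an integer and $|j|\le k^{5/6}$.
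3. Repeatedly run a trial with a remaining pair of greatest speed. Delete a pair when it fails.
4. If $\hat\alpha\le0$, or if no pair remains, finish the epoch with the dense sequence.

*A good routine.* Fix the true parameters. All estimates below are uniform over Assumption 1. Each fixed epoch takes a bounded number of evaluations in steps 1 and 4 and in failed trials. We also stop step 3 after $k^2$ trials and go to step 4, so that each fixed epoch has bounded length.

Let $\kappa'>\kappa$ and $c>c_{\rm val}(\kappa')$. Choose $\delta>0$ with $(1+\delta)^3\kappa<\kappa'$. Choose a rational polytope norm and a rational $\kappa''$ with
$$\|\cdot\|\le\|\cdot\|'\le(1+\delta)\|\cdot\|,\qquad(1+\delta)^2\kappa\le\kappa''\le\kappa'/(1+\delta).$$
Condition (1) for $(\|\cdot\|',\kappa'')$ implies (1) for $(\|\cdot\|,\kappa')$. By Definition 1, taking $T$ large gives a routine for $(\|\cdot\|',\kappa'')$ with speed at least $1/c$. This routine is listed in every sufficiently late epoch.

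*A pair that never fails.* At the start of epoch $k$, we have $\|x^+-x^*\|=O(e^{-k^2/\alpha})$. So for large $k$, $\|p-x^*\|$ is within a constant factor of $e^{-k^{3/2}}$. This gives $\hat\alpha=\alpha+O(k^{-3/2})$.

Consider points whose gap lies in $I_k=[e^{-(k+1)^2},e^{-k^2+k}]$. At these points,
$$\ln\frac{\hat g}g=\ln A+\frac{\ln(\theta L)}\alpha+\Big(\frac1{\hat\alpha}-\frac1\alpha\Big)\ln\Delta=\ln A+b_k+O(k^{-1/2}),$$
where $b_k=O(k^{1/2})$ does not depend on the point. The values of $\ln A$ have spacing $k^{-1/6}$ and extend to about $\pm k^{2/3}$. Hence, for large $k$, some listed $A$ gives $(1+\delta)g\le\hat g\le(1+\delta)^2g$ at all these points. It follows that
$$\|x-x^*\|'\le\hat g(x)\le\kappa''\|x-x^*\|'\qquad\text{whenever }\Delta(x)\in I_k. \tag{11}$$

Consider a trial with the good routine and this $A$. Since $\Delta(x^+)\in I_k$, we have $\beta u\le1$ for large $k$, and (11) shows that the cube contains $x^*$. The cube has diameter $O(g(x^+))$, so every gap in it is $O(e^{-k^2})$. Each query therefore either ends the epoch or satisfies (11). Finitely many values satisfying (11) extend to a function satisfying the same inequalities everywhere. The guarantee of the routine thus applies, and this pair never fails.

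*Counting evaluations.* For large $k$, every trial in epoch $k$ has speed at least $1/c$. A successful trial with $T$ evaluations lowers $\ln\Delta(x^+)$ by at least $\hat\alpha T/c$. The epoch requires a total decrease of at most $2k+1$. Failed trials and the last trial take $O(k^{11/12})$ evaluations.

So the limit of $k^2$ trials is not reached, and the epoch takes at most $(1+o(1))\,2kc/\alpha$ evaluations. Summing over epochs, regret $e^{-k^2}$ is reached within $(1+o(1))\,ck^2/\alpha$ evaluations. The cost is therefore at most $c$. ∎

## D. With Near-Optimality Dimension Only

*Proof of Remark 3.* DOO has cost $O(C)$ [2]. For the lower bound, use the maximum norm and $\alpha=1$. Fix $\kappa_0$ and $\gamma$ for which the adversary of Section A works with $T\ge1$.

Divide $\Omega$ into $n^D$ equal cubes, assigning each boundary point to one of them. Run one adversary in each cube, starting from the concentric ball of radius $1/(4n)$. Put $\varepsilon=\gamma^{N/n^D}/(4n)$. When the adversary in cube $j$ answers $g_j(x)$, report $-\max(g_j(x),\varepsilon)$.

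Some cube $i$ receives at most $N/n^D$ queries, so all of its answers are at least $\varepsilon$. Extend each $g_j$ as in Section A, with its zero at $y_j$. Let $f=-g_i$ on cube $i$, and $f=-\max(g_j,\varepsilon)$ on every other cube $j$. This function reproduces the run, has $f^*=0$, and gives $r_N\ge\varepsilon$.

We have $f^*-f(x)\le4\kappa_0\|x-y_i\|$ on all of $\Omega$. For each $u>0$, the set $\{f\ge-u\}$ lies in the $n^D$ balls $y_j+uB$. So $f$ has near-optimality dimension zero with $C=O(n^D)$, while the cost is at least $n^D/\ln(1/\gamma)$. ∎
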